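# Error bounds with dimension-free exponents and optimality conditions for convex sets defined by polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finitely many closed convex sets in $\mathbb R^n$ with a common point. The sets are described by polynomials of degrees $d_1,\dots,d_m$, which need not be convex or quasiconvex. No constraint qualification is imposed. We prove that, on bounded sets, the $N$-th power of the distance to the intersection is at most a constant times the largest distance to the sets, with $N$ independent of $n$.

For sets given by systems of nonstrict inequalities, $N=d_1\cdots d_m$. For a hyperbolicity cone of degree $d$ and a polyhedron, $N=2^{d-1}$, which extends Sturm's worst-case exponent for linear matrix inequalities. Both values are sharp. If the polynomials only delimit the sets, one can take $N=d_1!\cdots d_m!$. When the intersection is moreover a single point, we characterize the best $N$ for every list of degrees. For one nonlinear polynomial it is $0!+1!+\dots+(d-1)!$. In all cases the sharp value $N=(\max_i d_i)^{n-1}$ is also admissible.

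For polynomial constraints whose zero sublevel sets are convex, we deduce a multiplier rule without regularity conditions and with a sharp rate. We also bound the growth order at nonstationary strict minima of polynomial objectives whose sublevel set at the minimum is convex.

*Key words:* Error bounds; Convex sublevel sets; Strict minima; Star subdifferentials; Hyperbolicity cones

## 1 Introduction

Many optimization problems have convex feasible sets although the functions defining them are not convex. Khanh, Quyen and Yao [11] showed that optimality conditions in terms of normal cones need convexity of the sublevel sets only at the point under study. Lasserre [13] obtained a related result for differentiable constraints.

Such conditions leave two matters unresolved. First, the multiplier rule of [11] requires the Slater or the Attouch–Brézis condition; see [4, 6, 22] for other work on normal cones and qualification conditions. Second, normal cones alone do not decide whether a minimum is strict, and they do not measure how strict it is. Both matters depend on how closely convex sets can touch. This is measured by the exponent in the error bound

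$$\operatorname{dist}(x,C_1\cap\dots\cap C_r)^N\le\kappa\max_j\operatorname{dist}(x,C_j)\qquad(\|x\|\le R).\tag{1}$$

For sets defined by polynomials, some $N$ exists by the Łojasiewicz inequality. The general estimates of $N$ grow exponentially with the dimension [1, 12], and without convexity they must. The estimates known to us for convex polynomials of degree $d$ are exponential as well. Li [15] obtained $(d-1)^n+1$ for one convex polynomial. For systems, Borwein, Li and Yao [5] obtained

$$\min\Big\{\tfrac12\big((2d-1)^n+1\big),\ \tbinom{n-1}{\lfloor (n-1)/2\rfloor}d^n\Big\},\tag{2}$$

and used it to estimate the speed of cyclic projections.

Exponents independent of the number of variables are known for special structures. These include linear systems [10], convex quadratic systems [24], linear matrix inequalities [21] and symmetric cones [16]. For $d\times d$ matrices, Sturm's exponent in [21] is at worst $2^{d-1}$. Hyperbolicity cones are amenable [17], but this does not by itself give an exponent. Nor can they all be reduced to matrix inequalities, according to the recent preprint [19].

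We show that convexity of the sets is enough, whatever the behavior of the polynomials at other levels. Each polynomial of degree $d$ contributes one factor to $N$:

- the factor $d$, if it belongs to a system of nonstrict inequalities with a convex solution set;
- the factor $2^{d-1}$, if it defines a hyperbolicity cone;
- the factor $d!$, if it only delimits a convex set, in the sense of Section 2.

In the last case we also find the best exponent for one-point intersections, which is the situation of a strict minimum. With one polynomial of degree $d=2,3,4,5,\dots$ and any number of linear ones, it is $2,4,10,34,\dots$. For convex polynomial systems, (2) is replaced by $\min\{d_1\cdots d_m,d^n\}$. To our knowledge these results are new. Unlike those of [11], they concern polynomial constraints in finite dimensions. The constant $\kappa$ depends on the data and on $R$.

The proof encloses a worst-case curve in a family of curves and truncates one of them. A Newton polygon argument locates the orders at which truncation can destroy feasibility, and these orders occupy a set of bounded logarithmic length. Newton polygons and weighted dilations are classical tools. A precedent for using convexity to control contact with curves is the equality of line type and variety type for smooth convex domains [2, 18].

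Section 2 fixes the classes of sets and proves some elementary facts. Section 3 contains the error bounds, their application to set-constrained problems, and the extremal examples. Section 4 treats the mathematical programming problem.

## 2 Preliminaries

The norm on $\mathbb R^n$ is Euclidean. We write $\operatorname{aff}C$, $\operatorname{ri}C$ and $\operatorname{cl}C$ for the affine hull, relative interior and closure of $C$. As in [11], put

$$L_f(\bar x)=\{x:f(x)\le f(\bar x)\},\qquad L_f^<(\bar x)=\{x:f(x)<f(\bar x)\},$$

$$\partial^{\circledast}f(\bar x)=\{u:\langle u,x-\bar x\rangle\le0\ \ \forall x\in L_f^<(\bar x)\}.$$

For $\varepsilon\ge0$ let

$$\partial^\nu_\varepsilon f(\bar x)=\{u:\langle u,x-\bar x\rangle\le\varepsilon\ \ \forall x\in L_f(\bar x)\}.$$

Thus $\partial^{\circledast}f$ and $\partial_0^\nu f$ are the two star subdifferentials.

Let $C$ be a nonempty closed convex set and $\mathcal P$ a finite family of polynomials. Each $p\in\mathcal P$ comes with an integer $d_p\ge\max\{1,\deg p\}$. We use three kinds of description.

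**(B)** $C$ is *basic* if $C=\{x:p(x)\le0\ \ \forall p\in\mathcal P\}$. The individual inequalities need not define convex sets.

**(H)** $C$ is a *hyperbolicity cone* if $\mathcal P=\{p\}$, where $p$ is homogeneous of degree $d_p$, and there is $e$ with $p(e)\ne0$ such that the following holds. For every $x$ the roots of $t\mapsto p(x-te)$, called the eigenvalues of $x$, are real, and $C$ consists of the points with nonnegative eigenvalues.

**(D)** $C$ is *delimited* by $\mathcal P$ if each point of its relative boundary is a zero of some $p\in\mathcal P$ that does not vanish identically on $\operatorname{aff}C$.

We need three known facts about a hyperbolicity cone $\Lambda$.

- **(H1)** [7] The cone $\Lambda$ is closed and convex, and its interior consists of the points with positive eigenvalues. Any interior point can serve as $e$ and gives the same cone.
- **(H2)** [9, 14] For any $X,Y$ there are real symmetric $d_p\times d_p$ matrices $S,T$ such that $p(t_0e+t_1X+t_2Y)=p(e)\det(t_0I+t_1S+t_2T)$.
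- **(H3)** [17] For each face $G$ of $\Lambda$ there is $M$ such that $\operatorname{dist}(x,G)\le M\operatorname{dist}(x,\Lambda)$ for all $x\in\operatorname{span}G$.

By (H1) and part (i) below, (H) and (B) are special cases of (D).

**Proposition 2.1**

(i) *If a nonempty convex set $Q$ is a Boolean combination of sets $\{p<0\}$ and $\{p\le0\}$, $p\in\mathcal P$, then $\operatorname{cl}Q$ is delimited by $\mathcal P$.*

(ii) *Every set of kind (D) is semialgebraic.*

(iii) *If $C$ is closed and convex and $e\in\operatorname{ri}C$, there is $M>0$ such that $(1-t)x+te\in C$ whenever $x\in\operatorname{aff}C$ and $M\operatorname{dist}(x,C)\le t\le1$.*

**Proof.** Work in the affine hull. For (i) and (ii), let $Z$ be the union of the zero sets of those members of $\mathcal P$ that are not identically zero there.

(i) Near a point outside $Z$ all signs are constant. Such a point is therefore interior or exterior to $Q$.

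(ii) The set $C\setminus Z$ is open and closed in the complement of $Z$. It is thus a union of connected components of a semialgebraic set, and $C$ is its closure.

(iii) Let $t>0$ and let $u$ be the projection of $x$ onto $C$. Then

$$(1-t)x+te=(1-t)u+t\big(e+(1-t)(x-u)/t\big).$$

The point in the last parentheses is within $1/M$ of $e$, so it lies in $C$ if $M$ is large. $\square$

For a sequence $b=(b_1,\dots,b_d)$ with $0\le b_1\le\dots\le b_d$, put

$$\bar b_j=\frac{b_1+\dots+b_j}{j},\qquad J(b)=\bigcup_{j=1}^d[\bar b_j,b_j].$$

Define $E(d_1,\dots,d_m)$ as the supremum of $\beta/\alpha$ over all $0<\alpha\le\beta$ and all such sequences $b^i$ of lengths $d_i$ satisfying

$$[\alpha,\beta]\subseteq J(b^1)\cup\dots\cup J(b^m).\tag{3}$$

A sequence of length one contributes a single point, so appending a degree $1$ does not change $E$. Finally, put

$$F_d=0!+1!+\dots+(d-1)!.$$

**Proposition 2.2**

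(i) *$E(d)=F_d$. Moreover, if $[\alpha,\beta]\subseteq J(b)$, $\alpha>0$ and $b_1=\dots=b_l=0$ with $l\ge1$, then $\beta/\alpha\le F_d/(l-1)!$.*

(ii) *$F_{d_1}\cdots F_{d_m}\le E(d_1,\dots,d_m)\le d_1!\cdots d_m!$.*

**Proof.** (i) Let $[\alpha,\beta]\subseteq J(b)$. We may assume $\alpha<\beta$. Let $i$ be the first index with $b_i>\alpha$ and $k$ the first with $b_k\ge\beta$. The means $\bar b_j$ are nondecreasing. Points just to the right of $\alpha$, and of $b_j$ for $i\le j<k$, are covered. Hence

$$\bar b_i\le\alpha,\qquad \bar b_{j+1}\le b_j\quad(i\le j<k).$$

In particular $i\ge2$. Put $\Delta_j=\bar b_j-\bar b_{j-1}$, so that $b_j=\bar b_j+(j-1)\Delta_j$. Then $\Delta_i\le\alpha$ and $\Delta_{j+1}\le(j-1)\Delta_j$ for $i\le j<k$. Therefore

$$\beta\le b_k=\bar b_i+\sum_{j=i+1}^k\Delta_j+(k-1)\Delta_k\le\frac{\alpha}{(i-2)!}\sum_{j=i-2}^{k-1}j!\le\frac{\alpha F_d}{(i-2)!}.$$

If $b_l=0$, then $i\ge l+1$. This proves both upper bounds.

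Now take $b_1=0$ and $b_j=F_j$ for $j\ge2$. The identity $(j+1)F_j=jF_{j-1}+F_{j+1}$ gives $\bar b_j=F_{j-1}$ for $j\ge2$, by induction. Thus $J(b)\supseteq[1,F_d]$ when $d\ge2$. The case $d=1$ is trivial.

(ii) For the lower bound, rescale these sequences so that the covered intervals are adjacent. For the upper bound, apply the measure $d\tau/\tau$ to (3) and use $b_j\le j\bar b_j$. $\square$

**Proposition 2.3** *Let $q_1,\dots,q_k$ be nonzero polynomials of degree at most $l$ on a Euclidean space. There is $c>0$ such that every closed ball of radius $t\le1$ contains a point where $\min_i|q_i|\ge ct^l$.*

**Proof.** Measure a polynomial by its largest absolute coefficient. Translation preserves the part of highest degree, so $u\mapsto q_i(a+tu)$ has norm at least $c_1t^l$, uniformly in $a$. The function

$$(Q_1,\dots,Q_k)\mapsto\max_{\|u\|\le1}\min_i|Q_i(u)|$$

is continuous and positive on the compact set of tuples of norm-one polynomials of degree at most $l$. It therefore has a positive minimum, and the claim follows by normalizing. $\square$

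## 3 Error bounds and set-constrained problems

Let $C_1,\dots,C_r\subseteq\mathbb R^n$ be closed convex sets of kinds (B), (H) or (D), with families $\mathcal P_1,\dots,\mathcal P_r$. The kinds may differ from set to set. List the members of all the families as $p_1,\dots,p_m$, counting a polynomial once for each family containing it. Put $d_i=d_{p_i}$, $d=\max_id_i$, and

$$K=\bigcap_jC_j,\qquad\rho(x)=\max_j\operatorname{dist}(x,C_j).$$

For $p\in\mathcal P_j$, let $\mu(p)$ be $d_p$, $2^{d_p-1}$ or $d_p!$ according as $C_j$ is of kind (B), (H) or (D). Linear constraints have $\mu=1$.

**Theorem 3.1** *Assume $K\ne\emptyset$. For each $R>0$ there is $\kappa$ such that (1) holds, where $N$ is any of the following:*

(i) $N=\mu(p_1)\cdots\mu(p_m)$;

(ii) $N=d^{n-1}$;

(iii) *$N=E(d_1,\dots,d_m)$, provided $K$ is a point or, more generally, an affine subspace;*

(iv) *$N=2F_d$, provided at most one $d_i$ exceeds $1$.*

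We first estimate the distance to $\operatorname{aff}K$, and then work inside $\operatorname{aff}K$. Note that (1) remains true, with another constant, when $N$ is increased.

Move the origin to a point $o\in\operatorname{ri}K$. Then $A=\operatorname{aff}K$ and $H_j=\operatorname{aff}C_j$ are linear subspaces, and a hyperbolicity cone $\Lambda$ becomes $\Lambda-o$. Regard each $p\in\mathcal P_j$ as a polynomial on $H_j$, and discard it if it is zero there.

Let $k_p$ be the order of vanishing of $p$ along $A$. In coordinates on $H_j$ adapted to $A$, this is the least degree of a monomial of $p$ in the coordinates that vanish on $A$. Put $l_p=d_p-k_p$ and define two factors as follows.

| Kind | $\mu'(p)$ | $\mu''(p)$ |
|---|---|---|
| (B), $k_p\ge1$ | $d_p$ | $1$ |
| (B), $k_p=0$ | $1$ | $d_p$ |
| (H) | $2^{d_p-1}$ | $1$ |
| (D) | $d_p!/l_p!$ | $\max\{1,l_p\}$ |

In every case $\mu'(p)\mu''(p)\le\mu(p)$.

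**Lemma 3.2** *On each bounded set, $\operatorname{dist}(x,A)^{N'}\le\kappa\rho(x)$ for some $\kappa$, where $N'$ is any of the following:*

(a) $\prod_p\mu'(p)$;

(b) *$d^{\,n-1-\dim A}$, if $A\ne\mathbb R^n$;*

(c) $E(d_1,\dots,d_m)$;

(d) *$F_{d_p}/(l-1)!$ with $l=\max\{1,l_p\}$, if $p$ is the only polynomial with $d_p>1$.*

**Proof.** *Step 1: a worst-case curve.* For $\eta>0$, maximize $\operatorname{dist}(x,A)$ subject to $\|x\|\le R$ and $\rho(x)\le\eta$. The data are semialgebraic, so a maximizer can be chosen semialgebraically in $\eta$. Being bounded, it has a convergent Puiseux expansion with nonnegative exponents [3]. Substituting $\eta=\varepsilon^\beta$ for a suitable positive integer $\beta$, we obtain a curve of maximizers $x(\varepsilon)$ that is analytic at $0$. It satisfies

$$\rho(x(\varepsilon))\le\varepsilon^\beta,\qquad x(0)\in K.$$

Let $z(\varepsilon)=\sum_{k\ge1}z_k\varepsilon^k$ be the component of $x(\varepsilon)$ in $A^\perp$. Let $w_1<\dots<w_s$ be the indices $k<\beta$ for which $z_k\notin\operatorname{span}\{z_1,\dots,z_{k-1}\}$, and put $v_i=z_{w_i}$. The vectors $v_i$ are independent, and

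$$z(\varepsilon)=\sum_{i=1}^s\varepsilon^{w_i}(1+O(\varepsilon))v_i+O(\varepsilon^\beta).\tag{4}$$

If $s=0$, the estimate holds with exponent $1$. Otherwise it holds with exponent $\beta/w_1$, and we must prove that $\beta/w_1\le N'$. Assume $s\ge1$ and put $w_{s+1}=\beta$.

*Step 2: an open family of curves.* On $V=A\oplus\operatorname{span}\{v_1,\dots,v_s\}$ define

$$D_\varepsilon\Big(a+\sum_i y_iv_i\Big)=a+\sum_i\varepsilon^{w_i}y_iv_i\qquad(a\in A).$$

For a small $\theta>0$, let $U$ consist of the points $a+\sum_iy_iv_i$ with

$$\|a\|<\theta,\qquad y_i=\sum_{k=1}^s2^{-kw_i}\lambda_k,\qquad\lambda\in(0,\theta)^s.$$

The matrix $(2^{-kw_i})$ is invertible by the Vandermonde formula. Thus $U$ is nonempty and open in $V$, and $\frac12U\subseteq U$. We claim that

$$\rho(D_\varepsilon y)=O(\varepsilon^\beta)\qquad\text{for each }y\in U.\tag{5}$$

By (4) and the invertibility just noted, there are $\lambda_k(\varepsilon)\to\lambda_k$ such that

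$$\sum_k\lambda_k(\varepsilon)z(2^{-k}\varepsilon)=\sum_i\varepsilon^{w_i}y_iv_i+O(\varepsilon^\beta).$$

Choose $a(\varepsilon)\in A$ so that

$$\sum_k\lambda_k(\varepsilon)x(2^{-k}\varepsilon)+\Big(1-\sum_k\lambda_k(\varepsilon)\Big)a(\varepsilon)$$

has component $a$ in $A$. For small $\varepsilon$ we have $\|a(\varepsilon)\|\le\theta(1+sR)/(1-s\theta)$. Since $0\in\operatorname{ri}K$, we get $a(\varepsilon)\in K$ if $\theta$ is small enough. The displayed convex combination equals $D_\varepsilon y+O(\varepsilon^\beta)$. As $\rho$ is convex and Lipschitz, (5) follows.

The curve $D_\varepsilon y$ is a polynomial in $\varepsilon$ of degree less than $\beta$. By (5), its component orthogonal to $H_j$ must vanish. Hence $V\subseteq H_j$ for every $j$.

*Step 3: weights.* Give weight $0$ to the vectors of a basis of $A$, and weight $w_i$ to $v_i$. Complete these vectors to a basis of $H_j$ with vectors of weight $\beta$. Write $p\in\mathcal P_j$ in the corresponding coordinates as $p=\sum_\gamma c_\gamma\xi^\gamma$, and let $\omega_h$ be the weight of $\xi_h$. Define

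$$W_p(\tau)=\min_{c_\gamma\ne0}\sum_h\gamma_h\min\{\omega_h,\tau\}\qquad(\tau\ge0).\tag{6}$$

This function is concave and piecewise linear, with integer slopes in $[0,d_p]$. It vanishes at $0$, has initial slope $k_p$, and is constant on $[\beta,\infty)$. Consequently

$$W_p(\tau)=\sum_{h=1}^{d_p}\min\{b_h,\tau\}\tag{7}$$

for a sequence $b=b^p$ with $0\le b_1\le\dots\le b_{d_p}\le\beta$. Exactly $l_p$ of its terms are zero.

Let $\mathcal T$ be $(0,\beta)$ with all the weights and all the numbers $b^p_h$ removed. For $\tau\in\mathcal T$, call a coordinate *light* if its weight is below $\tau$, and *heavy* otherwise. Denote the light and heavy parts of a vector $\xi$ by $\xi'$ and $\xi''$. The *heavy degree* of a monomial is its degree in the heavy coordinates.

Every monomial attaining the minimum in (6) at $\tau$ has heavy degree

$$k=W_p'(\tau)=\#\{h:b_h>\tau\}.$$

Indeed, its function in (6) is differentiable at $\tau$ and touches $W_p$ from above there. Let $k^-\le k$ be the least heavy degree among all monomials of $p$. We say that $p$ *obstructs* $\tau$ if $k^-<k$. For kind (B) we require in addition that $k^-=0$.

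Fix $y\in\frac12U$ and $e_j\in\operatorname{ri}C_j$ such that

$$q(y',e_j'')\ne0\tag{8}$$

for every $\tau\in\mathcal T$ and every nonempty sum $q$ of distinct terms of any $p\in\mathcal P_j$. This is possible because there are only finitely many splittings and sums, and each condition excludes the zero set of a nonzero polynomial in $(y,e_j)$.

*Step 4: every $\tau\in\mathcal T\cap(w_1,\beta)$ is obstructed by some polynomial.* Suppose not. Fix $j$ and consider

$$\xi(t)=(1-t)D_\varepsilon y'+te_j,\qquad0\le t\le\varepsilon^\tau.$$

By (5), $\operatorname{dist}(D_\varepsilon y',C_j)=o(\varepsilon^\tau)$. Proposition 2.1(iii) gives $\xi(\varepsilon^\tau)\in C_j$ for small $\varepsilon$.

Let $p\in\mathcal P_j$ satisfy $k^-=k$. Let $q$ be the sum of its terms attaining (6), and write $W_p(\tau)=a+k\tau$. Uniformly in $t$, the light coordinates of $\xi(t)$ are $\varepsilon^{\omega_h}(y_h+o(1))$, where $y_h$ is the corresponding coordinate of $y$. The heavy part of $\xi(t)$ is $te_j''$.

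A monomial not in $q$ has light weight $\tilde a$ and heavy degree $\tilde k\ge k$, with $\tilde a+\tilde k\tau>a+k\tau$. For $0<t\le\varepsilon^\tau$,

$$\frac{\varepsilon^{\tilde a}t^{\tilde k}}{\varepsilon^at^k}\le\varepsilon^{\tilde a-a+(\tilde k-k)\tau}\longrightarrow0.$$

Hence, uniformly on this range,

$$p(\xi(t))=\varepsilon^at^k\big(q(y',e_j'')+o(1)\big)\ne0.\tag{9}$$

If $C_j$ is of kind (H) or (D), then (9) holds for all $p\in\mathcal P_j$. The half-open segment lies in $H_j$, avoids the relative boundary of $C_j$, and ends in $C_j$. It is therefore contained in $C_j$, and so is its limit point $\xi(0)$.

If $C_j$ is of kind (B), there are two possibilities for each $p\in\mathcal P_j$. Either (9) holds, and then $p(\xi(\varepsilon^\tau))\le0$ gives $p(\xi(0))\le0$. Or $k^-\ge1$, and then $p(\xi(0))=0$ because $\xi(0)$ has no heavy part. Again $\xi(0)\in C_j$.

Thus $D_\varepsilon y'\in K\subseteq A$ for small $\varepsilon$. This is impossible, because $v_1$ is light and the $v_1$-coordinate of $y$ is positive.

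*Step 5: location of the obstructions.* Suppose that $p$ obstructs $\tau$. Then $k\ge1$. Put $h=d_p-k+1$, so that $b_h$ is the first term of $b$ above $\tau$. Evaluate (6) at $b_h$, using a monomial of heavy degree $k^-\le k-1$. Together with (7), this gives

$$b_1+\dots+b_h+(k-1)b_h=W_p(b_h)\le k^-b_h+(d_p-k^-)\tau\le(k-1)b_h+h\tau.$$

Therefore

$$\tau\in[\bar b_h,b_h],\qquad h>l_p.\tag{10}$$

For kind (B), $p$ has a monomial in the light coordinates alone. So $b_1+\dots+b_{d_p}=W_p(\beta)\le d_p\tau$, and

$$\tau\in[b_{d_p}/d_p,\ b_{d_p}].\tag{11}$$

If $k_p=0$, then $b=0$ and $p$ obstructs nothing.

*Step 6: hyperbolicity cones.* For kind (H) we improve (10) to

$$\tau\in[(b_1+b_h)/2,\ b_h].\tag{12}$$

We use the familiar device of passing to matrices through (H2); compare [8]. Write $C_j=\Lambda-o$ and $p=P(o+\cdot)$, where $P$ is the homogeneous polynomial of $\Lambda$. Take eigenvalues with respect to $e=o+e_j\in\operatorname{int}\Lambda$. The notation $Z\preceq Z'$ means $Z'-Z\in\Lambda$. Put

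$$Y=o+y',\qquad X=o+D_\varepsilon y+M\varepsilon^\beta e,$$

where $M$ is a large constant. By homogeneity,

$$P(o+v+te)=(1+t)^{d_p}\,p\Big(\frac{v+te_j}{1+t}\Big)\qquad(t\ge0).\tag{13}$$

With $v=y'$, (8) and (13) show that $P(Y+te)$ vanishes at $t=0$ to order exactly $k^-$. So $Y$ has exactly $k^-$ zero eigenvalues.

Apply (5) to $y$, to $2y$, and to $y\pm\theta'u$, where $u$ runs through the chosen basis of $V$ and $\theta'>0$ is small. For large $M$ and small $\varepsilon$ we obtain

$$0\preceq X,\qquad0\preceq o\preceq2X,\qquad\pm\theta'D_\varepsilon u\preceq X.$$

All light weights are below $\tau$. Taking linear combinations gives a constant $M'$ such that

$$\pm\varepsilon^\tau Y\preceq M'X.\tag{14}$$

The eigenvalues $\lambda_1\ge\dots\ge\lambda_{d_p}\ge0$ of $X$ are bounded semialgebraic functions of $\varepsilon$. Let $a_i\in[0,\infty]$ be the order of $\lambda_i$ at $0$. For $\sigma\in\mathcal T$, the expression

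$$P(X+\varepsilon^\sigma e)=P(e)\prod_i(\lambda_i+\varepsilon^\sigma)$$

has order $\sum_i\min\{a_i,\sigma\}$. By (8) and (13), it also has order $W_p(\sigma)$. Comparison with (7) yields $\min\{a_i,\beta\}=b_i$. In particular, $\lambda_i=O(\varepsilon^{b_i})$.

For each small $\varepsilon$, take the matrices $S,T$ given by (H2). They have the eigenvalues of $X$ and $Y$, respectively. By (14), the matrices $M'S\pm\varepsilon^\tau T$ are positive semidefinite. Consequently

$$\varepsilon^\tau|\langle Tu,v\rangle|\le M'\langle Su,u\rangle^{1/2}\langle Sv,v\rangle^{1/2}\qquad\text{for all }u,v.$$

Since $k>k^-=\dim\ker T$, the span of the eigenvectors of $S$ for $\lambda_h,\dots,\lambda_{d_p}$ contains a unit vector $u$ orthogonal to $\ker T$. The eigenvalues of $T$ do not depend on $\varepsilon$, so $\|Tu\|\ge c$ for a fixed $c>0$. Hence

$$c\,\varepsilon^\tau\le M'(\lambda_h\lambda_1)^{1/2}=O(\varepsilon^{(b_1+b_h)/2}).$$

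This proves (12).

*Step 7: conclusion.* By Step 4 and (10), the closed sets $J(b^p)$ cover all but finitely many points of $[w_1,\beta]$. They therefore cover the whole interval. This proves (c), and Proposition 2.2(i) gives (d).

For (a), use the measure $d\tau/\tau$. The set obstructed by $p$ has measure at most $\log\mu'(p)$. For kind (D) this follows from (10) and $b_h\le h\bar b_h$. For kind (B) it follows from (11). For kind (H) it follows from (12), since the interval with $h=1$ is a point and each other interval has ratio at most $2$. Summing over $p$ gives $\beta/w_1\le\prod_p\mu'(p)$.

For (b), suppose that $w_{i+1}>dw_i$ for some $1\le i\le s$, and choose $\tau\in\mathcal T\cap(dw_i,w_{i+1})$. Every monomial has light weight at most $dw_i<\tau$. The monomials attaining (6) therefore have the least heavy degree, so $\tau$ is unobstructed. This contradicts Step 4, and hence $\beta/w_1\le d^s$. If $V=\mathbb R^n$, then for $\tau\in\mathcal T\cap(w_s,\beta)$ there are no heavy coordinates, which again contradicts Step 4. Thus $s\le n-1-\dim A$. $\square$

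**Lemma 3.3** *Let $N''$ be the largest of $1$ and the numbers $\mu''(p)$. On each bounded subset of $A$, $\operatorname{dist}(x,K)^{N''}\le\kappa\rho(x)$ for some $\kappa$.*

**Proof.** For $C_j$ of kind (H), let $G_j$ be the face of $C_j$ with $0\in\operatorname{ri}G_j$. Since $0\in\operatorname{ri}K$, this face contains $K$. Choose $\sigma\in(0,1]$ so that $K$ and every $G_j$ contain the ball of radius $2\sigma$ about $0$ in their respective affine hulls.

Let $x\in A\setminus K$ and $\|x\|\le R$. Put

$$\delta=\operatorname{dist}(x,K),\qquad\theta=\frac{\delta}{2(R+\sigma)},\qquad B=(1-\theta)x+\theta\{a\in A:\|a\|\le\sigma\}.$$

The ball $B$ lies within $\delta/2$ of $x$, so it misses $K$. By convexity, $\rho\le\rho(x)$ on $B$.

If $\operatorname{dist}(x,G_j)>\theta\sigma$ for some $j$ of kind (H), then (H3) gives $\delta\le\kappa\rho(x)$ and we are done. Otherwise the computation in Proposition 2.1(iii) shows that $B\subseteq G_j$ for all such $j$. Each $a\in B$ then lies outside some $C_j$ of kind (B) or (D). Below, $M$ denotes constants independent of $x$ and $a$.

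In case (B), $p(a)>0$ for some $p\in\mathcal P_j$. Hence $k_p=0$, and $q_p=p|_A$ is a nonzero polynomial of degree at most $\mu''(p)$. Comparing $a$ with its projection onto $C_j$ gives $|q_p(a)|\le M\rho(x)$.

In case (D), fix a generic $e_j\in\operatorname{ri}C_j$, independently of $x$. Then for every $p\in\mathcal P_j$,

$$p((1-t)a+te_j)=t^{k_p}\big(q_p(a)+O(t)\big),$$

uniformly for bounded $a\in A$ and $0\le t\le1$. Here $q_p$ is a nonzero polynomial on $A$ of degree at most $l_p$. By Proposition 2.1(iii), the segment from $a$ to $e_j$ first meets $C_j$ at a parameter $0<t\le M\rho(x)$. The meeting point is on the relative boundary, so some $p\in\mathcal P_j$ vanishes there. For this $p$ we again get $|q_p(a)|\le M\rho(x)$.

Thus $\min_p|q_p|\le M\rho(x)$ throughout $B$, for a fixed finite family of nonzero polynomials of degree at most $N''$. Proposition 2.3 gives $c(\theta\sigma)^{N''}\le M\rho(x)$, as required. $\square$

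**Proof of Theorem 3.1.** Let $a$ be the projection of $x$ onto $A$. On bounded sets, Lemma 3.2 shows that both $\|x-a\|$ and $\rho(a)\le\rho(x)+\|x-a\|$ are $O(\rho(x)^{1/N'})$. Applying Lemma 3.3 to $a$ proves (1) with $N=N'N''$. If $K=A$, then $N=N'$ suffices.

Parts (i) and (iii) now follow from Lemma 3.2(a) and (c).

For (ii), if $\dim A=0$, use Lemma 3.2(b) alone. If $1\le\dim A<n$, combine it with $N''\le d$. If $A=\mathbb R^n$, Proposition 2.1(iii) with $e=0$ gives (1) with $N=1$.

For (iv), regard all the sets as being of kind (D). If no polynomial with $d_p>1$ remains after the discarding, (i) gives $N=1$. Otherwise Lemma 3.2(d) gives $N'N''\le lF_d/(l-1)!\le2F_d$. $\square$

Consider now the set-constrained problem

$$\text{minimize }f(x)\quad\text{subject to }x\in K=C_1\cap\dots\cap C_r.\tag{15}$$

A solution is called *strict* if it is the only solution.

**Corollary 3.4** *Let $f$ be linear and nonzero.*

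(i) *Suppose that the solution set $S$ of (15) is nonempty, and let $N$ be as in Theorem 3.1(i), (ii) or (iv). Then on each bounded subset of $K$, $f(x)-\min_Kf\ge c\operatorname{dist}(x,S)^N$ for some $c>0$.*

(ii) *A point $\bar x\in K$ is a strict solution if and only if, for some $c>0$,*

$$f(x)\ge f(\bar x)+c\|x-\bar x\|^{E(d_1,\dots,d_m)}\qquad\text{for all }x\in K\text{ near }\bar x.$$

**Proof.** Add the half-space $\{f\le\min_Kf\}$ to the sets and apply Theorem 3.1. The additional polynomial is linear, so the exponents are unchanged. For sufficiency in (ii), the convex set $K\cap L_f(\bar x)$ has $\bar x$ as an isolated point and therefore equals $\{\bar x\}$. $\square$

The next example shows that $E$ cannot be lowered in Theorem 3.1(iii) or Corollary 3.4(ii), for any list of degrees.

**Example 3.5** Suppose that (3) holds with $\alpha<\beta$, and put $\beta_0=\alpha$. As long as $\beta_{k-1}<\beta$, choose $(i_k,j_k)$ with

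$$\bar b^{\,i_k}_{j_k}\le\beta_{k-1}<b^{i_k}_{j_k}=:\beta_k.$$

Necessarily $j_k\ge2$. The process stops at some $\beta_h\ge\beta$.

Introduce a variable $u$, and a variable $x^i_j$ for each $j\ge2$ with $b^i_j>\alpha$. For the other pairs $(i,j)$, let $x^i_j$ denote the constant $1$. Put $y_0=u$ and $y_k=x^{i_k}_{j_k}$. Let $Q$ be defined by the inequalities $0<x^i_j<u$ for the variables $x^i_j$, together with

$$\sum_{k:\,i_k=i}\frac{y_{k-1}^{\,j_k}}{x^i_2\cdots x^i_{j_k}}<h+1\qquad(i=1,\dots,m).\tag{16}$$

The function $y^j/G^{j-1}$ is convex for $y,G>0$ and decreasing in $G$, and the geometric mean is concave. So every term in (16) is convex, and $Q$ is convex. Multiplying (16) by $x^i_2\cdots x^i_{d_i}$ gives a polynomial inequality of degree at most $d_i$. By Proposition 2.1(i), $C_1=\operatorname{cl}Q$ is delimited by these polynomials and by linear ones.

For $0<t<1$, take $u=t^\alpha$ and give each variable $x^i_j$ the value $t^{b^i_j}$. Every term in (16) is then at most $1$. This curve lies in $Q$ and tends to $0$.

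On $C_1$ we have $y_{k-1}^{\,j_k}\le(h+1)x_2^{i_k}\cdots x_{j_k}^{i_k}$, so $y_k=0$ implies $y_{k-1}=0$. Hence $C_1$ meets $C_2=\{y_h\le0\}$ only at $0$, and $0$ is the strict minimizer of $y_h$ on $C_1$. Along the curve, the norm is at least $t^\alpha$, while $\rho=y_h\le t^\beta$. Thus every valid exponent is at least $\beta/\alpha$.

For one polynomial of degree $d\ge2$, the same reasoning applies to the closure of

$$\Big\{x\in(0,\infty)^d:\ \frac{x_1^2}{x_2}+\frac{x_2^3}{x_2x_3}+\dots+\frac{x_{d-1}^d}{x_2\cdots x_d}<d\Big\},$$

with objective $x_d$ and curve $x_j=t^{F_j}$. The growth order is exactly $F_d$.

For arbitrary intersections with one nonlinear polynomial, the best exponent therefore lies between $F_d$ and $2F_d$. We have not determined it more precisely.

**Example 3.6** Standard examples (compare [5, 21]) show that the other sharpness claims hold.

(a) In $\mathbb R^{m+1}$, take the basic sets $C_i=\{x:x_i\ge0,\ x_i^{d_i}\le x_{i+1}\}$ for $i\le m$, and $C_{m+1}=\{x:x_{m+1}\le0\}$. They meet only at $0$. At the point $(t,t^{d_1},\dots,t^{d_1\cdots d_m})$ we have $\rho=t^{d_1\cdots d_m}$. So the product of the degrees cannot be lowered for kind (B). With equal degrees, the same example shows that $d^{n-1}$ is sharp.

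(b) For $d\ge2$, intersect the cone of positive semidefinite $d\times d$ matrices with the affine space

$$X_{11}=1,\qquad X_{ii}=X_{1,i+1}\ \ (2\le i<d),\qquad X_{dd}=0.$$

The intersection is a single matrix. For $v=(1,t,t^2,t^4,\dots,t^{2^{d-2}})$, the matrix $vv^T$ is at distance at least $t$ from it, while $\rho=t^{2^{d-1}}$. So $2^{d-1}$ is sharp for kind (H).

**Example 3.7** Convexity of the sets cannot be omitted. The quartic inequality $\sum_{i<n}(x_{i+1}-x_i^2)^2\le0$ defines the curve $x_i=t^{2^{i-1}}$. For this set and the hyperplane $x_n=0$, (1) requires $N\ge2^{n-1}$.

## 4 Optimality conditions for the mathematical programming problem

We turn to the problem

$$\text{minimize }f(x)\quad\text{subject to }g_1(x)\le0,\dots,g_m(x)\le0,\tag{17}$$

where $f:\mathbb R^n\to\mathbb R$ and each $g_i$ is a polynomial of degree at most $d_i$, with $d_i\ge1$. Let $C$ be the feasible set and $C_i=\{g_i\le0\}$. Fix $\bar x\in C$ and put $I=\{i:g_i(\bar x)=0\}$.

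For polynomial constraints, the next result dispenses with the regularity conditions of [11, Theorem 4.1] by using approximate normals. Sequential multiplier rules without qualification conditions are well known in convex programming [23]. The new information is the bound on the multipliers.

**Theorem 4.1** *Assume that the sets $C_i$ and $L_f^<(\bar x)$ are convex, that $f$ is upper semicontinuous, and that $\bar x$ is not a local minimizer of $f$ on $\mathbb R^n$. Put $N=\prod_{i\in I}d_i$. Then $\bar x$ solves (17) if and only if there are $u\in\partial^{\circledast}f(\bar x)$ with $\|u\|=1$ and $\kappa>0$ with the following property. For every $\varepsilon\in(0,1]$ there are $u_i\in\partial^\nu_\varepsilon g_i(\bar x)$, $i\in I$, such that*

$$\Big\|u+\sum_{i\in I}u_i\Big\|\le\varepsilon,\qquad\|u_i\|\le\kappa\varepsilon^{1-N}.\tag{18}$$

**Proof.** Let $\bar x$ be a solution. Then $I\ne\emptyset$, since $\bar x$ is not an unconstrained local minimizer. As in [11, Theorem 3.1], separate $L_f^<(\bar x)$ from $C$. The hyperplane passes through $\bar x\in C\cap\operatorname{cl}L_f^<(\bar x)$. This gives a unit vector $u\in\partial^{\circledast}f(\bar x)$ with $\langle u,x-\bar x\rangle\ge0$ on $C$. The inequality extends to the convex set $C_I=\bigcap_{i\in I}C_i$, which agrees with $C$ near $\bar x$.

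For $t\ge0$ we have $t\le\varepsilon+\varepsilon^{1-N}t^N$. By Theorem 3.1(i), for $\|x-\bar x\|\le1$,

$$-\langle u,x-\bar x\rangle\le\operatorname{dist}(x,C_I)\le\varepsilon+M\sum_{i\in I}\operatorname{dist}(x,C_i),\qquad M=\kappa\varepsilon^{1-N}.$$

Let $\sigma_i\ge0$ be the support function of $C_i-\bar x$. Then

$$M\operatorname{dist}(x,C_i)=\sup_{\|v\|\le M}\big(\langle v,x-\bar x\rangle-\sigma_i(v)\big).$$

The minimax theorem [20], applied with $x$ in the compact unit ball about $\bar x$, yields

$$\inf_{\|u_i\|\le M}\Big(\Big\|u+\sum_{i\in I}u_i\Big\|+\sum_{i\in I}\sigma_i(u_i)\Big)\le\varepsilon.$$

The infimum is attained by lower semicontinuity. Since $C_i=L_{g_i}(\bar x)$ for $i\in I$, a minimizer satisfies (18) and $u_i\in\partial^\nu_\varepsilon g_i(\bar x)$.

Conversely, (18) gives $\langle u,x-\bar x\rangle\ge-\varepsilon(\|x-\bar x\|+m)$ for $x\in C$. Letting $\varepsilon\to0$, we get $\langle u,x-\bar x\rangle\ge0$ on $C$. The set $L_f^<(\bar x)$ is open and $u\ne0$, so $\langle u,x-\bar x\rangle<0$ on that set. It is therefore disjoint from $C$. $\square$

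**Example 4.2** The rate in (18) is sharp. Let $d_1,\dots,d_k$ be even and $N=d_1\cdots d_k$. In $\mathbb R^{k+1}$, take

$$f(x)=-x_1,\qquad g_i(x)=x_i^{d_i}-x_{i+1}\ \ (i\le k),\qquad g_{k+1}(x)=x_{k+1}.$$

The only feasible point is $0$, and $u=(-1,0,\dots,0)$. Suppose that $u_i\in\partial^\nu_\varepsilon g_i(0)$ satisfy the first inequality of (18). Testing it at $x=(t,t^{d_1},\dots,t^N)$, with $\|x\|\le1$, gives

$$t\le(k+2)\varepsilon+\|u_{k+1}\|t^N.$$

The choice $t=2(k+2)\varepsilon$ shows that $\|u_{k+1}\|\ge c\,\varepsilon^{1-N}$ for small $\varepsilon$.

For strict solutions, [11] gives a necessary condition and a sufficient condition under different hypotheses. With polynomial data there is a characterization, and it needs convexity of only two sets.

**Theorem 4.3** *Let $f$ be a polynomial of degree $d_0$ with $\nabla f(\bar x)\ne0$. Assume that $C$ and $L_f(\bar x)$ are convex. Then $\bar x$ is a strict solution of (17) if and only if, for some $c>0$,*

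$$f(x)\ge f(\bar x)+c\|x-\bar x\|^{d_0d_1\cdots d_m}\qquad\text{for all }x\in C\text{ near }\bar x.$$

**Proof.** Strictness means that $C\cap L_f(\bar x)=\{\bar x\}$. Both sets are basic, so Theorem 3.1(i) gives

$$\|x-\bar x\|^{d_0d_1\cdots d_m}\le\kappa\operatorname{dist}(x,L_f(\bar x))$$

for $x\in C$ near $\bar x$. Near $\bar x$, the function $f$ decreases at a uniform positive rate in the direction $-\nabla f(\bar x)$. Hence $\operatorname{dist}(x,L_f(\bar x))\le M(f(x)-f(\bar x))$ for these $x$, and necessity follows.

Conversely, the inequality makes $\bar x$ an isolated point of the convex set $C\cap L_f(\bar x)$. $\square$

**Example 4.4** The condition $\nabla f(\bar x)\ne0$ cannot be dropped. Let

$$f(x)=x_1\Big(x_n^2+\sum_{i<n}(x_{i+1}-x_i^2)^2\Big),\qquad C=\{x:|x_i|\le x_1,\ i=2,\dots,n\}.$$

Then $L_f(0)$ is the half-space $\{x_1\le0\}$, the set $C$ is polyhedral, and $0$ is a strict solution. The degree of $f$ is $5$. However, $f=t^{2^n+1}$ along the feasible curve $x_i=t^{2^{i-1}}$, $0\le t\le1$.

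When the polynomials themselves are convex, distances can be replaced by constraint violations with no further assumption. This improves the bound (2) of [5].

**Corollary 4.5** *Let $g_1,\dots,g_m$ be convex polynomials with $C\ne\emptyset$. Put $d=\max_id_i$ and $N=\min\{d_1\cdots d_m,\ d^n\}$. On each bounded set there is $\kappa$ such that*

$$\operatorname{dist}(x,C)^N\le\kappa\max\{0,g_1(x),\dots,g_m(x)\}.$$

**Proof.** In $\mathbb R^{n+1}$, the basic convex sets $\{(x,t):g_i(x)\le t\ \ \forall i\}$ and $\{(x,t):t=0\}$ have intersection $C\times\{0\}$. Apply Theorem 3.1(i) and (ii) at the point $(x,t)$ with $t=\max\{0,g_1(x),\dots,g_m(x)\}$. $\square$

For even degrees and $m=n$, the system $x_i^{d_i}\le x_{i+1}$ $(i<n)$, $x_n^{d_n}\le0$ requires $N\ge d_1\cdots d_n$, by the curve of Example 3.6(a). Taking all degrees equal shows that the value $d^n$ is attained as well.

## References

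[1] S. Basu and A. Mohammad-Nezhad, *Improved effective Łojasiewicz inequality and applications*, Forum Math. Sigma, 12 (2024).

[2] H. P. Boas and E. J. Straube, *On equality of line type and variety type of real hypersurfaces in $\mathbb C^n$*, J. Geom. Anal., 2 (1992), pp. 95-98.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] J. Bolte, A. Hochart and E. Pauwels, *Qualification conditions in semi-algebraic programming*, SIAM J. Optim., 28 (2018); arXiv:1705.08219.

[5] J. M. Borwein, G. Li and L. Yao, *Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets*, SIAM J. Optim., 24 (2014), pp. 498-527.

[6] S. Caro, R. Correa and A. Hantoute, *Normal cones to sublevel sets of convex and quasi-convex supremum functions*, arXiv:2602.10342, 2026.

[7] L. Gårding, *An inequality for hyperbolic polynomials*, J. Math. Mech., 8 (1959), pp. 957-965.

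[8] L. Gurvits, *Combinatorics hidden in hyperbolic polynomials and related topics*, preprint, 2004.

[9] J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math., 60 (2007), pp. 654-674.

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263-265.

[11] P. Q. Khanh, H. T. Quyen and J.-C. Yao, *Optimality conditions under relaxed quasiconvexity assumptions using star and adjusted subdifferentials*, European J. Oper. Res., 212 (2011), pp. 235-241.

[12] J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38 (1999), pp. 213-221.

[13] J. B. Lasserre, *On representations of the feasible set in convex optimization*, Optim. Lett., 4 (2010), pp. 1-5.

[14] A. S. Lewis, P. A. Parrilo and M. V. Ramana, *The Lax conjecture is true*, Proc. Amer. Math. Soc., 133 (2005), pp. 2495-2499.

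[15] G. Li, *On the asymptotically well behaved functions and global error bound for convex polynomials*, SIAM J. Optim., 20 (2010), pp. 1923-1943.

[16] B. F. Lourenço, *Amenable cones: error bounds without constraint qualifications*, Math. Program., 186 (2021), pp. 1-48.

[17] B. F. Lourenço, V. Roshchina and J. Saunderson, *Hyperbolicity cones are amenable*, Math. Program., 204 (2024), pp. 753-764.

[18] J. D. McNeal, *Convex domains of finite type*, J. Funct. Anal., 108 (1992), pp. 361-373.

[19] OpenAI, *A nonspectrahedral hyperbolicity cone*, preprint, github.com/openai/math, 2026.

[20] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171-176.

[21] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228-1248.

[22] S. Suzuki, *Karush-Kuhn-Tucker type optimality condition for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential*, J. Global Optim., 79 (2021).

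[23] L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim., 35 (1997), pp. 1434-1444.

[24] T. Wang and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization, 31 (1994), pp. 1-12.
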